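# Whose clock? Forgetting and recovery in discounted Monte Carlo tree search

Claude

*Autonomous unpublished manuscript*

## Abstract

D-UCT, the tree policy of Dec-MCTS, discounts old rollouts so that a robot can follow the changing plans of its team. A node can measure the age of a sample by counting every rollout, or only the rollouts that reach it. We ask which clock it should use, and show that both choices fail. Counting every rollout can conceal the optimal action forever, unless the memory is a tower of exponentials in the depth $D$. Counting visits forces regret of order $\Upsilon^{1/(D+1)}T^{D/(D+1)}$ over $T$ rollouts with $\Upsilon$ breakpoints, whichever bandit algorithm runs at the nodes. We then let each node's clock stop $L$ rollouts after its last visit. With memory $N$, the worst-case recovery time is $N(N/L)^{D-1}$ up to logarithmic factors, until $L$ comes within a polylogarithmic factor of $N$. At that point D-UCT attains the optimal regret $\tilde O(\sqrt{\Upsilon T})$ at every fixed depth and gap, with no tower and no change to its selection formula.

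**Keywords:** Monte Carlo tree search, decentralised planning, switching bandits, discounting

## 1 Introduction

A robot that plans as part of a team searches a tree whose rewards change whenever its teammates revise their plans. Dec-MCTS (Best et al. 2018) handles these changes with D-UCT, which runs the discounted bandit policy D-UCB at every node. A discount factor $\gamma=1-1/N$ gives each node a memory of about $N$ time steps.

In a bandit, the meaning of a time step is clear. In a tree, most nodes take no part in most rollouts. Equations (4)–(6) of Best et al. discount on every rollout, which we call the *global clock*. Their analysis treats each node as a bandit in its own right, which suggests discounting once per visit. We call this the *visit clock*. The two agree at the root, but can differ by orders of magnitude inside a neglected subtree. After a breakpoint, such a subtree may contain the new optimum.

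This paper determines how the choice of clock affects the search. Under the global clock, a neglected subtree forgets faster than it learns. Under the visit clock, it behaves as though its old evidence were fresh, and the resulting delays multiply across levels. Both problems disappear if the clock runs for a suitable number $L$ of rollouts after each visit and then stops.

### 1.1 Contributions

Our worst-case results are summarised below. Here $M_0$ is polynomial in the depth, branching factor, inverse gap and $\log N$. Tildes hide logarithmic factors when the depth, branching factor and gap are fixed.

| Clock | Recovery time | Regret after tuning |
|---|---|---|
| $L=1$ (visit clock) | $\tilde\Theta(N^D)$ | $\tilde\Theta(\Upsilon^{1/(D+1)}T^{D/(D+1)})$ |
| $1\le L\le N/M_0$ | $\tilde\Theta(N(N/L)^{D-1})$ | $\tilde\Theta(\sqrt{\Upsilon T})$ at the largest $L$ |
| $L\ge1+N\log N$ (includes the global clock) | infinite unless $N$ is a tower | linear until $T$ is a tower |

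Our main result, Theorem 1, holds at every horizon. It allows noisy rewards, adaptively chosen breakpoints, and every exploration constant permitted by Best et al. To our knowledge it is the first regret bound for D-UCT with no unspecified transitory period. It also shows that discounting alone removes the tower of exponentials from the search time of UCT on stationary trees.

Section 2 reviews earlier work, and Secs. 3 and 4 define the model and policy. Section 5 proves the upper bound, Secs. 6 and 7 prove the lower bounds, and Sec. 8 concludes. Lemmas are proved in the Appendix.

## 2 Related work

### 2.1 Switching bandits

Garivier and Moulines (2011) prove regret $\tilde O(\sqrt{\Upsilon T})$ for D-UCB with fixed gaps, together with a lower bound of order $\sqrt T$. We borrow their peeling argument for discounted sums and their idea of hiding a change where a policy rarely looks. Their upper bound applies to a tree if every leaf is treated as a separate arm. Our question concerns the recursive policy used in MCTS.

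### 2.2 Monte Carlo tree search

UCT is due to Kocsis and Szepesvári (2006). Coquelin and Munos (2007) introduced a chain on which it needs a tower of exponentials to find the optimum. Orseau and Munos (2024) repaired that proof and established doubly exponential bounds for polynomial bonuses. Theorem 3 builds on their counting argument. It also controls the search after the optimum has been found, which is needed to show that the failure is permanent.

Shah et al. (2022) explain why the exponential concentration assumed in the original UCT analysis is problematic, and use a polynomial bonus instead. Other remedies inflate the bonus with the height of the node (Coquelin and Munos 2007; Kao et al. 2022) or use Boltzmann sampling (Painter et al. 2023). We retain the standard logarithmic bonus.

Favouring recent rollouts has been studied empirically by Hashimoto et al. (2011), and analysed for a different sampling scheme by Feldman and Domshlak (2014). Nguyen et al. (2026), cited here from memory, motivate a decentralised Boltzmann planner by the difficulty D-UCT has with deceptive trees.

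The closest upper bound is Theorem 1 of Best et al. (2018). It states a root bias of $O(KD\log t\sqrt{\mathbb E[\Upsilon_t]/t})$ once unspecified transitory periods have elapsed since the last breakpoint. Our results account for the cost of those periods.

### 2.3 Hierarchies of bandits

A bandit that chooses among learners can starve a good learner of data (Agarwal et al. 2017). For depth-$D$ trees, Hou (2024) obtains static regret $O(T^{D/(D+1)})$ by passing probabilities down the tree. That paper also proves a lower bound of order $T^{(D-1)/D}$ for a class of time-homogeneous oracle policies. Our Theorem 4 uses a switching benchmark and places no restriction on how a node uses its own history.

## 3 Problem statement

As in the analysis of Best et al., we use a fixed tree. It has depth at most $D$, at most $K$ children per node, and at least two leaves. In round $t$ the policy follows a path from the root to a leaf $\ell_t$ and receives $F_t\in[0,1]$. Given the history and this path, $F_t$ has mean $\mu_t(\ell_t)$. The function $\mu_t$ may depend on the history before round $t$.

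**Assumption 1.** *There is a gap $\Delta>0$ such that, in each round, some leaf $\ell^*_t$ and level $\theta_t$ determined by the preceding history satisfy*

$$\mu_t(\ell_t^*)\ge\theta_t,\qquad \mu_t(\ell)\le\theta_t-\Delta\quad(\ell\ne\ell^*_t).$$

A *breakpoint* is a round at which $(\ell^*_t,\theta_t)$ changes. Between breakpoints, the means may drift freely within these constraints. Let $\Upsilon\le T-1$ bound the expected number of breakpoints in the first $T\ge2$ rounds. We study

$$S_T=\#\{t\le T:\ell_t\ne\ell_t^*\}.$$

The regret $\sum_{t\le T}(\mu_t(\ell_t^*)-\mu_t(\ell_t))$ lies between $\Delta S_T$ and $S_T$.

Our lower bounds use the *$D$-chain*. Its internal nodes are $v_1,\dots,v_D$, with root $v_1$. The children of $v_d$ are a leaf $x_d$, called its *exit*, and $v_{d+1}$. The final node $z=v_{D+1}$ is also a leaf.

## 4 D-UCT with a capped clock

### 4.1 Node selection policy

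Fix an integer memory $N\ge2$, a discount factor $\gamma=1-1/N$, and a cap $L\in\{1,2,\dots,\infty\}$. Round $t$ is a *tick* of node $v$ if $v$ is visited in one of the rounds $t-L+1,\dots,t$.

Node $v$ stores two numbers for each child $j$, both initially zero. At the end of each tick it updates

$$n_j\leftarrow\gamma n_j+\mathbf 1_{\{j\text{ visited}\}},\qquad s_j\leftarrow\gamma s_j+F_t\mathbf 1_{\{j\text{ visited}\}}.$$

Nothing changes in other rounds. Thus $L=1$ is the visit clock and $L=\infty$ is the global clock.

Let $m_v=\sum_jn_j$. When visited with $m_v>1$, the node selects a child that maximises

$$U_j=\frac{s_j}{n_j}+c\sqrt{\frac{\log m_v}{n_j}},\tag{1}$$

where $U_j=\infty$ if $n_j=0$. Here $c=2C_p$ and $C_p>1/\sqrt8$, as in Best et al., so $c^2>1/2$.

The logarithm is not positive when $m_v\le1$. In that case, and for ties, we allow any rule based on the observed history and internal randomness.

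### 4.2 Implementation

Only visited nodes need to be updated. If a node was last visited $a$ rounds ago, it multiplies its statistics by $\gamma^{\min(a,L)-1}$ before selecting a child. It then applies the update above during backpropagation. This requires one timestamp per node.

## 5 Analysis

We show that the nodes on the optimal path settle one at a time, starting from the bottom. A settled subtree makes few mistakes per unit of its own time. If its parent neglects it, the cap slows its clock, so those mistakes are spread over many of the parent's memory spans. The parent eventually remembers none of them and switches to that subtree.

### 5.1 Technical preliminaries

Throughout, $C$ denotes a constant that depends only on $C_p$ and may change between occurrences. Statistics at a round are those held at its start. A random round $\tau$ is *predictable* if the event $\{\tau=t\}$ is determined before round $t$. When necessary, we continue the process past $T$ with the means frozen.

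An *epoch* of a node is any sequence of $N$ consecutive ticks. Let $M=\lfloor N/L\rfloor$. We use four elementary facts.

- **(F1)** We have $m_v\le N$ and $1/4\le\gamma^N\le1/e$.
- **(F2)** Since $\gamma^{N-1}>1/3$, making $k\ge1$ visits to child $j$ within the last $N$ ticks of its parent gives $n_j>k/3$.
- **(F3)** Any $L$ consecutive ticks of a node include a visit to it. Hence each epoch includes at least $M$ visits.
- **(F4)** Every tick of a node is a tick of all its ancestors. Every round is a tick of the root.

Define

$$g=\lceil\log 8N\rceil,\quad \eta=\lceil\log_2 16N\rceil,\quad \Lambda=(2D+c^2)\log N,\quad q=36\Lambda/\Delta^2,$$

$$B=\lceil4Kq\rceil,\qquad Q=8DB/\Delta,\qquad P=(DB+1)(g+1),$$

$$W=(g+2)\lceil N/L\rceil,\qquad R=2(g+P)NW^{D-1}.$$

Here $B$ will bound a settled node's mistakes per epoch, and $R$ will bound the recovery time. In this section we assume

$$M\ge M_0:=\left\lceil C\left(\frac{DK\log N}{\Delta}\right)^6\right\rceil.\tag{2}$$

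We have $Q=O(D^2K\log N/\Delta^3)$ and $P=O(D^2K\log^2N/\Delta^2)$. Since $c^2>1/2$, a sufficiently large constant in (2) gives

$$M\ge13QP,\qquad \sqrt M\ge8DP\eta,\qquad c\sqrt{\log(M/3)}\ge1+\sqrt{\tfrac12\log M}.\tag{3}$$

In particular, $M>\max(K,2B,24Q,3e^2)$. Also $W\le N^2$ and $16\eta DK(g+P)\le(8DP\eta)^2\le N$, so

$$8\eta DKR\le N^{2D}.\tag{4}$$

### 5.2 D-UCT at a single node

Our first lemma holds for all reward sequences.

**Lemma 1.** Progress of the Clocks. *Every child of a node is visited in any $g+1$ consecutive epochs of that node. Any $NW^d$ consecutive rounds contain at least $N$ ticks of each node at depth $d$.*

Next we control the noise. Fix a predictable round $\sigma$ and a child $j$ of $v$. Let $Z_j$ be zero at round $\sigma$ and subsequently follow the update for $s_j$, with $F_t-\mu_t(\ell_t)$ in place of $F_t$. By *state $k$* we mean the statistics after $k$ ticks of $v$, counted from $\sigma$.

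**Lemma 2.** Concentration over an Epoch. *Fix $k_0\ge0$ and $x\ge1$. Conditional on the history before $\sigma$, the probability that $|Z_j|>\sqrt{xn_j}$ in some state $k\in[k_0,k_0+N)$ is at most $2\eta e^{-x}$.*

Between breakpoints, let $v$ be an internal node on the optimal path and let $j$ be its optimal child. Call $v$ *settled* at a round if

$$m_v>1,\qquad U_j\ge\theta-\Delta/2,\qquad U_i<\theta-\Delta/2\ \text{ for all }i\ne j\text{ with }n_i\ge q.$$

**Lemma 3.** Number of Departures. *During at most $N$ consecutive ticks between breakpoints, a node that is settled at all of them leaves the optimal path at most $B$ times.*

### 5.3 D-UCT on trees

The next lemma is the main step. It assumes nothing about what the tree has learned before round $\tau$.

**Lemma 4.** Recovery from Any History. *Let $\tau$ be predictable. Let $\rho$ be the earlier of $\tau+NR$ and the first breakpoint after $\tau$. Conditional on the history before $\tau$, with probability at least $1/2$, every internal node on the optimal path is settled throughout $[\tau+R,\rho)$.*

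**Theorem 1.** *Under Assumption 1 and condition (2), for every $T$,*

$$\mathbb E[S_T]\le(DB+4)\frac TN+4(\Upsilon+1)R.\tag{5}$$

*Consequently,*

$$\mathbb E[S_T]\le\frac{CD^2K\log N}{\Delta^2}\left[\frac TN+(\Upsilon+1)N\log N\left(\frac{CN\log N}{L}\right)^{D-1}\right].$$

*Proof.* Divide the first $T$ rounds into *attempts*, the first starting at round 1. If an attempt starts at $\tau$, the next starts at the earliest of:

- the round $\rho$ from Lemma 4;
- round $T+1$, at which we stop;
- the first round $t\ge\tau+R$ at which an internal node on the optimal path is unsettled.

All starting rounds are predictable. Call an attempt successful if it lasts until $\min(\rho,T+1)$.

A successful attempt has length $NR$, ends at a breakpoint, or is the last attempt. The expected number of successes is therefore at most $T/(NR)+\Upsilon+1$. By Lemma 4, each attempt succeeds with conditional probability at least $1/2$. The expected number of attempts is thus at most twice this bound.

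After the first $R$ rounds of an attempt, every suboptimal rollout leaves the optimal path at a settled node. By Lemma 3, an attempt of length $a$ has at most $R+DB(a/N+1)$ suboptimal rounds. Summing gives

$$\mathbb E[S_T]\le\frac{DBT}N+2(R+DB)\left(\frac T{NR}+\Upsilon+1\right).$$

Since $DB\le R$, this proves (5). Substituting the definitions gives the second bound. □

**Corollary 1.** *Let $X=CDK\log T/\Delta$.*

1. *For suitable $N$ and $L$, $\ \mathbb E[S_T]\le X^{7D}\sqrt{(\Upsilon+1)T}$.*
2. *For $L=1$ and suitable $N$, $\ \mathbb E[S_T]\le X^{7D}(\Upsilon+1)^{1/(D+1)}T^{D/(D+1)}$.*
3. *Suppose $\Upsilon=0$, $L=1$ and $0<\varepsilon<1$. For some $N$ polynomial in $D,K,1/\Delta,1/\varepsilon$, we have $\mathbb E[S_T]\le\varepsilon T$ for all $T\ge N^{2D+1}$.*

*Proof.* For part 1, take $N=\max(2,\lceil\sqrt{T/(\Upsilon+1)}\rceil)$ and $L=\lfloor N/M_0\rfloor$. If $N\ge M_0$, then $M_0\le N/L\le2M_0$ and Theorem 1 applies. For part 2, take $N=\max(2,\lceil(T/(\Upsilon+1))^{1/(D+1)}\rceil)$. In both parts, if $N<M_0$, the claim follows from $S_T\le T$ for any choice of parameters.

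For part 3, (4) and (5) give $\mathbb E[S_T]\le(DB+8)T/N$. A polynomial $N$ satisfies both $N\ge M_0$ and $N\ge(DB+8)/\varepsilon$. □

**Remark 1.** An exponential dependence on $D$ is unavoidable in part 1. Any policy needs order $K^D$ rollouts to find a single rewarding leaf placed at random in a complete tree. In (5), this dependence affects only the recovery term. The continuing cost of exploration is polynomial in $D$ and $K$. △

## 6 Lower bounds: The choice of cap

### 6.1 Short caps

Under (2), Lemma 1 shows that a root with two children makes at least $\lfloor T/((g+1)N)\rfloor$ mistakes on a stationary instance. The first term of (5) is therefore necessary up to logarithmic factors. So is the dependence of the recovery time on $N$ and $L$.

**Theorem 2.** *Let $L\le N/3$. The $D$-chain has a deterministic instance with gap $1/(D+1)$ and one breakpoint such that, with probability at least $1/2$, the new optimal leaf is not visited for the next*

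$$\left\lfloor\frac{N(N/L)^{D-1}}{(CD^2\log N)^D}\right\rfloor$$

*rounds.*

*Proof.* First give $x_d$ reward $1-d/(D+1)$ and give $z$ reward 0. Once a node has been visited three times, its last three visits lie within its last $3L\le N$ ticks. By (F2), it then uses (1).

Every reward below $v_{d+1}$ is at least $1/(D+1)$ smaller than that of $x_d$. Rule (1) can therefore select $v_{d+1}$ only when its count is at most $c^2(D+1)^2\log N$. By (F2), it is selected at most $A=4+3c^2(D+1)^2\log N$ times per epoch of $v_d$, including the three initial visits.

Let $a_d$ count the visits to $v_d$ in $T$ rounds. Each visit generates at most $L$ ticks, so

$$a_2\le A(T/N+1),\qquad a_{d+1}\le A(La_d/N+1)\quad(d\ge2).$$

Hence $z$ is visited at most $TA^DL^{D-1}/N^D+O(1)$ times, where the last term is independent of $T$.

Set $G=\lfloor N^D/(3A^DL^{D-1})\rfloor$, which we may assume is positive. For large $k$, the first $k$ blocks of $G$ rounds contain at most $k/2$ visits to $z$. Some fixed block therefore misses $z$ with probability at least $1/2$. Raise the reward of $z$ to 1 at the start of that block. The execution is unchanged until $z$ is next visited. □

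### 6.2 Long caps

Theorem 2 suggests making $L$ as large as possible. However, slightly above $L=N$ the search can fail even without noise or breakpoints. Define $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=e^{\operatorname{tow}(h)}$.

**Theorem 3.** *There is an integer $\kappa$, depending only on $C_p$, such that for every $D>\kappa$ the $D$-chain has a stationary deterministic instance with gap $1/4$ and the following property. Suppose*

$$L\ge1+N\log N,\qquad N':=\min(N,T)<\operatorname{tow}(D-1-\kappa).$$

*Then the root selects its optimal child in at most $CT\log(N')/N'$ of the first $T$ rounds. Moreover, if $T<\operatorname{tow}(D-1-\kappa)$, then $S_T\ge T/C-1$ for every $N$ and every such $L$.*

*Proof.* Choose $\kappa\ge1616$ with $\kappa\ge64c^2(1+\log128\kappa)$. Number the chain from the bottom, writing $u_i=v_{D+1-i}$. Give $u_0=z$ reward 1. Give the exit beside $u_i$ reward

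$$r_i=\begin{cases}0&i<\kappa,\\ \tfrac12-2^{-(i-\kappa)-2}&\kappa\le i\le D-2,\\ \tfrac34&i=D-1.\end{cases}$$

*Comparison with the global clock.* Define

$$w_i(t)=\sum_{s<t}\gamma^{t-1-s}\mathbf 1_{\{u_i\text{ visited at }s\}}.$$

At any node, the actual weight of each past visit is at least its global weight $\gamma^{t-1-s}$. The total excess is at most 1. Indeed, the weights agree for visits after the node's most recent non-tick. All earlier visits were followed by $L-1$ ticks without a visit, so their total weight is at most $N\gamma^{L-1}\le1$.

*The optimal leaf never accumulates weight.* Suppose some round $t\le T$ reaches $z$ with $w_0(t)\ge200$, and take the first such round. Then $w_0(t)<201$. Every internal node has total count at least 200, so it uses (1) and prefers the chain to its exit.

At any one of these nodes, put $\beta=c\sqrt{\log m_v}>1.6$. Its exit count $n_x$ satisfies

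$$\beta/\sqrt{n_x}\le1+\beta/\sqrt{200},$$

which gives $n_x>2$. The exit thus has global weight at least 1. It follows that $w_{i+1}\ge w_i+1$ at every level, and so $w_\kappa\ge\kappa$.

Now let $i=\kappa+h\le D-2$. Apart from $z$, all leaves below $u_i$ pay at most $r_i-2^{-h-2}$. Visits to $z$ have weight at most 202 at $u_{i+1}$. Since $u_i$ is selected,

$$2^{-h-2}\le\frac{202}{w_i}+c\sqrt{\frac{\log(w_{i+1}+1)}{w_i}}.$$

We claim that $w_{\kappa+h}\ge\kappa8^h\operatorname{tow}(h)$. This holds for $h=0$. If it holds for $h$, then $202/w_i\le2^{-h-3}$, and therefore

$$\log(w_{i+1}+1)\ge\frac{\kappa2^h\operatorname{tow}(h)}{64c^2}\ge\operatorname{tow}(h)+\log(2\kappa8^{h+1}).$$

This proves the claim for $h+1$. We obtain $w_{D-1}\ge\operatorname{tow}(D-1-\kappa)$, contradicting $w_{D-1}\le N'$. Hence $w_0(t)<201$ for all $t\le T$.

*Selection at the root.* After the first two rounds, the root can select its optimal child with count $n>0$ only if

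$$\tfrac34\le\tfrac12+201/n+c\sqrt{\log(N')/n}.$$

This requires $n\le C\log N'$. By (F2), that child is selected at most $C\log N'$ times in any $N$ consecutive rounds up to $T$. Since $\lceil T/N\rceil\le2T/N'$, the first assertion follows.

It gives $S_T\ge T/2$ once $N'$ exceeds a constant. The final assertion is trivial for bounded $T$, so only bounded $N$ remains. If the root avoids its exit for more than $N\log16N$ rounds, the exit's count falls below $1/16$. The other child has count at least 1, and $\beta\ge c\sqrt{\log(3/2)}>1/3$. The exit's index is then at least $4\beta>1+\beta$, so it is selected. Mistakes therefore occur at bounded intervals. □

**Remark 2.** The constant $\kappa$ is large because the theorem allows any rule when $m_v\le1$. A natural implementation fails much sooner. Take $L=\infty$, replace $\log m_v$ by $\max(\log m_v,0)$, and try unvisited exits first. Let the exit rewards decrease strictly with depth, with $z$ optimal.

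At the first visit to $z$, each of $v_1,\dots,v_{D-1}$ has tried both children and selects the one with the smaller mean. Its total count must therefore exceed both 1 and twice that child's count. This is the halving argument of Orseau and Munos (2024), and here it gives $N>2^{D-2}$. With $\gamma=0.99$, the optimal leaf of a depth-9 chain is never visited. △

## 7 Lower bounds: Arbitrary visit-local policies

One might hope to rescue the visit clock with a better bandit algorithm. Call a policy *visit-local* if each node chooses using only a random seed and the choices and rewards of its own earlier visits. The seed may be shared, and the rules may depend on the tree, $T$ and $\Upsilon$. This class includes discount schedules, sliding windows and change detectors that run on local visits.

**Lemma 5.** Cost of One Cycle. *Fix a visit-local policy on the $D$-chain and an integer $k\ge1$. Any finite deterministic reward sequence can be extended by at most $17D^2k^{D+1}$ rounds in which the expected number of suboptimal rounds is at least $k^D/(4D)$. The extension is deterministic and consists of at most $D+1$ stationary segments, each with gap $1/(D+1)$.*

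**Theorem 4.** *Let $\Upsilon$ be an integer with $D\le\Upsilon\le T/(17D^2)$. For every visit-local policy, the $D$-chain has a deterministic instance, fixed in advance, with gap $1/(D+1)$ and at most $\Upsilon$ breakpoints, for which*

$$\mathbb E[S_T]\ge c_D\,\Upsilon^{1/(D+1)}T^{D/(D+1)}.$$

*The constant $c_D>0$ depends only on $D$.*

*Proof.* Set

$$J=\left\lfloor\frac{\Upsilon+1}{D+1}\right\rfloor,\qquad k=\left\lfloor\left(\frac T{17D^2J}\right)^{1/(D+1)}\right\rfloor.$$

Both are at least 1. Apply Lemma 5 successively $J$ times, and prolong the last segment to round $T$. There are at most $\Upsilon+1$ segments, and $\mathbb E[S_T]\ge Jk^D/(4D)$. Each floor is at least half its argument, which gives the bound. □

**Remark 3.** By Corollary 1(2), D-UCT with the visit clock is optimal among visit-local policies up to logarithmic factors. For $D\ge2$, none of these policies has square-root regret once recovery periods are counted. For $D=1$, every policy is visit-local, so the rate $\sqrt{\Upsilon T}$ in Corollary 1(1) cannot be improved. △

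## 8 Conclusion and future work

The clock used by D-UCT determines its worst-case behaviour. Increasing the cap shortens recovery by a factor $L^{D-1}$, up to logarithms, until $L$ approaches the memory $N$. Slightly beyond that point, the optimal action can remain concealed forever. Stopping the clock just before this transition gives the optimal dependence on the horizon and the number of breakpoints.

Our constants are conservative, and the tuning uses $D$, $K$, $\Delta$ and $T/(\Upsilon+1)$. We have not resolved the polylogarithmic range $N/M_0<L<1+N\log N$, or tested the policy experimentally. The guarantees concern a fixed tree with a separated optimal leaf. Extending them to incrementally expanded trees, and bounding the number of breakpoints that the robots create for one another, would be the next steps towards a guarantee for Dec-MCTS as a whole.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

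Suppose child $j$ is not visited during $g+1$ consecutive epochs of $v$. Throughout the last epoch, $n_j\le Ne^{-g}\le1/8$. By (F2) and (F3), we also have $m_v\ge M/3\ge e^2$, so $\beta=c\sqrt{\log m_v}\ge1$.

Since $M>K$, some child $i$ is selected twice in that epoch. At its second selection $n_i\ge1/3$, and hence

$$U_i\le1+\sqrt3\,\beta<\sqrt8\,\beta\le U_j.$$

This contradicts (1).

Any $g+2$ consecutive epochs of $v$ therefore contain a visit to $j$ and the following $L-1$ rounds. They thus contain $L$ ticks of $j$. It follows that $WN$ consecutive ticks of $v$ contain $N$ ticks of $j$. Induction from the root completes the proof. □

### A.2 Proof of Lemma 2

We adapt the peeling argument of Garivier and Moulines (2011). Write $Z^{(k)}$ and $n^{(k)}$ for the statistics of $j$ in state $k$, and set

$$Y_k=\gamma^{-k}Z^{(k)},\qquad V_k=\sum_{a=1}^k\gamma^{-2a}\mathbf 1_{\{j\text{ visited at tick }a\}}.$$

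Then $V_k\le V'_k:=\gamma^{-2k}n^{(k)}$.

Whether a round is a tick, and whether it visits $j$, are determined before its reward is drawn. Hoeffding's lemma therefore makes $\exp(\lambda Y_k-\lambda^2V_k/8)$ a supermartingale for every real $\lambda$. The maximal inequality, optimised over $\lambda$, gives

$$\mathbb P(\exists k:|Y_k|\ge y,\ V_k\le w)\le2e^{-2y^2/w}.\tag{6}$$

Since $|Z^{(k)}|\le n^{(k)}$ and $x\ge1$, a violation requires $n^{(k)}>1$. By (F1), $\gamma^{2k_0}V'_k$ then lies in $(1,16N]$. The possible values of $V'_k$ are covered by $\eta$ intervals of the form $(w/2,w]$.

On one such interval, a violation implies $|Y_k|>\sqrt{xw/2}$ and $V_k\le w$. By (6), its probability is at most $2e^{-x}$. Summing over the intervals proves the lemma. □

### A.3 Proof of Lemma 3

A settled node selects a suboptimal child $i$ only when $n_i<q$. After $k$ selections within the given ticks, (F2) gives $n_i\ge k/3$. Each suboptimal child is therefore selected at most $3q+1\le4q$ times. There are fewer than $K$ such children. □

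### A.4 Proof of Lemma 4

Let $p_0,\dots,p_{D'}=\ell^*$ be the optimal path at round $\tau$, where $D'\le D$. Define

$$\tau_{D'}=\tau,\qquad \tau_d=\tau_{d+1}+(g+P)NW^d.$$

These rounds are known before $\tau$, and $\tau_0\le\tau+R$. By Lemma 1, the interval $[\tau_{d+1},\tau_d)$ contains at least $g+P$ epochs of $p_d$.

At $p_d$, start the noise sums and the numbering of states at $\tau_{d+1}$. Consider two events.

- $E_1$: for every $d<D'$ and every child $i$ of $p_d$, we have $|Z_i|\le\sqrt{\Lambda n_i}$ in all states $k<NR$.
- $E_2$: for every $d<D'$, the optimal child $j$ of $p_d$ satisfies $|Z_j|\le\sqrt{\frac12n_j\log M}$ in all states $gN\le k<(g+P)N$.

Lemma 2, (3) and (4) give

$$\mathbb P(E_1^c)\le2\eta DKRe^{-\Lambda}\le\tfrac14,\qquad \mathbb P(E_2^c)\le2\eta DP/\sqrt M\le\tfrac14.$$

Assume both events hold. We prove by downward induction on $d$ that $p_d$ is settled throughout $[\tau_d,\rho)$.

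We may assume $\tau_d<\rho$. Write $v=p_d$, $j=p_{d+1}$ and $\sigma=\tau_{d+1}$. By induction, all internal nodes below $v$ on the optimal path are settled throughout $[\sigma,\rho)$. This is vacuous when $j$ is the leaf. All states considered below occur at rounds in this interval.

**Step 1: bound the misleading samples.** Call a visit to $j$ *dirty* if it precedes $\sigma$ or does not end at $\ell^*$. Let $b_j$ be the part of $n_j$ contributed by dirty visits.

A dirty visit in $[\sigma,\rho)$ leaves the optimal path at a settled descendant of $v$. Lemma 3 and (F4) therefore give:

> $(*)$ A subinterval of $[\sigma,\rho)$ containing at most $N$ ticks of $j$ contains at most $DB$ dirty visits.

In particular, this applies to each epoch of $v$. In any state $k\ge gN$, visits before $\sigma$ have total weight at most $Ne^{-g}\le1$. Summing backwards over epochs gives

$$b_j\le1+\frac{DB}{1-1/e}\le2DB.\tag{7}$$

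**Step 2: bound the indices.** In states $k\ge gN$, we have $m_v\ge M/3>1$. On $E_1$, every suboptimal child with $n_i\ge q$ satisfies

$$U_i\le\theta-\Delta+1/q+2\sqrt{\Lambda/q}<\theta-\Delta/2.$$

Here $1/q$ accounts for samples before $\sigma$. Thus $v$ is settled whenever $U_j\ge\theta-\Delta/2$.

For the optimal child, $s_j\ge\theta(n_j-b_j)+Z_j$. Since $\theta\le1$, whenever $n_j>0$ we have

$$U_j\ge\theta-\frac{b_j}{n_j}+\frac{Z_j}{n_j}+c\sqrt{\frac{\log(M/3)}{n_j}}.\tag{8}$$

If $n_j\ge Q$, then (7), (8) and $E_1$ give $U_j\ge\theta-\Delta/4-\Delta/6$. Hence $v$ is settled.

**Step 3: a large count sustains itself.** An epoch in which $v$ is settled at every tick contains at least $M-B\ge M/2$ visits to $j$. It leaves

$$n_j\ge M/6\ge4Q.\tag{9}$$

Conversely, if $n_j\ge4Q$ in a state $k\ge gN$, then $n_j\ge Q$ throughout the next epoch by (F1). Step 2 shows that $v$ is settled throughout it, so (9) holds again at its end. Once this count is reached, $v$ remains settled until $\rho$.

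**Step 4: a large count is reached.** Suppose instead that $n_j<4Q$ in every state $gN\le k\le(g+P)N$. By (F2), each of the corresponding $P$ epochs contains fewer than $12Q$ visits to $j$.

Each visit generates at most $L$ ticks of $j$, and earlier visits together contribute at most another $L$. Across all $P$ epochs, $j$ therefore has at most

$$(12QP+1)L\le ML\le N$$

ticks. By $(*)$, these epochs contain at most $DB$ dirty visits in total.

Divide them into $DB+1$ blocks of $g+1$ epochs. Some block has no dirty visit. Throughout its last epoch, $b_j\le Ne^{-g}\le1$, and so $b_j\le\min(1,n_j)\le\sqrt{n_j}$. If $n_j=0$, the index is infinite. Otherwise (8), $E_2$ and (3) give

$$U_j\ge\theta+\frac{c\sqrt{\log(M/3)}-1-\sqrt{\frac12\log M}}{\sqrt{n_j}}\ge\theta.$$

Thus $v$ is settled throughout this epoch, and (9) contradicts our supposition.

The count reaches $4Q$ by round $\tau_d$, in a state $k\ge gN$. Step 3 completes the induction. □

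### A.5 Proof of Lemma 5

Let $b=k^D$, and suppose no suitable extension exists. By Markov's inequality, every extension of the permitted form then has probability at most $1/(4D)$ of containing $b$ or more suboptimal rounds.

Define a reward vector $r^d$ by giving $x_i$ reward $1-i/(D+1)$ for $i\ge d$, and giving all other leaves reward 0. Its optimal leaf is $x_d$, with gap $1/(D+1)$. We append segments with rewards $r^D,r^{D-1},\dots,r^1$, some of which may be empty. Once $r^d$ has been introduced, the remaining vectors leave the rewards below $v_d$ unchanged.

At the end of segment $d$, let $Y_d$ be the number of the next $b$ visits to $v_d$ that would reach $z$ if the rewards below $v_d$ were kept as in $r^d$. Because the policy is visit-local, $Y_d$ is determined by the seed and the past. It does not depend on when those visits occur.

Set $Y_{D+1}=b$ and $y_d=b/(2k)^{D+1-d}$. We choose deterministic segment lengths so that

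$$\mathbb P(Y_d>y_d)\le\frac{D+1-d}{2D}.\tag{10}$$

This holds for $d=D+1$. Suppose it holds for $d+1$. Tentatively run $r^d$ for $8Dk$ blocks of $2b$ rounds. Let $E$ be the event that $Y_{d+1}\le y_{d+1}$ and fewer than $b$ of these rounds are suboptimal. Then

$$\mathbb P(E^c)\le\frac{D-d}{2D}+\frac1{4D}.$$

Let $X_i$ count the visits to $z$ in block $i$. On $E$, node $v_{d+1}$ is visited fewer than $b$ times, so $\sum_iX_i\le y_{d+1}$. Some fixed block $i$ therefore satisfies

$$\mathbb E[X_i\mathbf 1_E]\le\frac{y_{d+1}}{8Dk}=\frac{y_d}{4D}.$$

End segment $d$ immediately before that block. On $E$, the block in the tentative run contains at least $b$ visits to $v_d$, so $Y_d\le X_i$. Markov's inequality gives $\mathbb P(Y_d>y_d)\le\mathbb P(E^c)+1/(4D)$, which proves (10).

Since $y_1=2^{-D}<1$, with probability at least $1/2$ the next $b$ rounds would miss $z$. Append those $b$ rounds using $r^1$, with the reward of $z$ raised to 1. The execution is unchanged until $z$ is visited, so this segment has at least $b/2$ suboptimal rounds in expectation.

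Every extension considered has at most $D+1$ segments and at most $16D^2kb+b\le17D^2k^{D+1}$ rounds. The final extension therefore contradicts our supposition. □
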